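\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\def\R{\mathbb R}
\def\Sp{\mathbb S}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\h{\hfill$\square$}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf A Short Proof of the Subdifferential Formula for Signed Distance Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} We give a short proof of the formula for the subdifferential of the signed distance function of a closed convex set in $\R^n$. The exterior, interior, and boundary cases are obtained together from one identity, and the convexity of the function comes as a by-product. Only projection and separation of convex sets are used. The argument also yields the subdifferential of signed minimal time functions with compact symmetric dynamics.}

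\section{Introduction}\label{intro}

The distance function of a set carries no information about how deep a point lies inside that set. The {\em signed} (or {\em oriented}) {\em distance function}, brought into nonsmooth analysis by Hiriart-Urruty \cite{H}, records this depth as a negative value. It is convex whenever the set is convex. For closed convex sets in $\R^n$, its subdifferential was computed at every point by Luo, Wang, and Lukens \cite[Theorem~3.8]{LWL} with tools of convex analysis. (We know their paper through the account in \cite{CMNW}, which describes the proof as involved.)

Cuong, Mordukhovich, Nam, and Wells \cite[Theorem~6.3]{CMNW} gave a second proof. They first obtain convexity from an infimal convolution formula, and then treat three cases by three methods. At exterior points they quote the subdifferential of the convex distance function. At interior points they use the Clarke generalized gradient and the limiting subdifferential of the distance to a nonconvex set. At boundary points they recover subgradients from limits of gradients taken off a null set.

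A third route can be assembled from two known results. One is the representation of the signed distance through the support function of the set; see \cite[Proposition~1]{LNY} and \cite[Proposition~2.2]{Han}. The other is the subdifferential rule for a supremum of infinitely many convex functions; see \cite[Section~VI.4.4]{HL}. This route is the closest to ours, and we compare the two in Remark~\ref{compare}.

The proof given here uses none of these results. To each point $x$ we attach the set $U(x)$ of unit normals that lead from the boundary to $x$ in a signed time equal to the signed distance of $x$. We show that the subdifferential at $x$ is $\co U(x)$ by an argument that is the same wherever $x$ lies. Two of the ideas involved are classical. Comparison with a supporting half-space underlies the support function representation. Testing a subgradient against subgradients at nearby points of a ray appears in proofs of the supremum rule, of \cite[Theorem~25.6]{R}, and of the minimality of subdifferential mappings \cite[Section~7]{P}. Our contribution is to apply these ideas directly to $U$, which makes the intermediate theorems unnecessary.

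Section~\ref{sec:normals} defines $U$ and proves two short lemmas. Section~\ref{sec:dist} proves the theorem. Section~\ref{sec:smt}, which is not needed for that proof, carries the argument over to signed minimal time functions, and Section~\ref{sec:concl} comments on its scope.

We work in $\R^n$ with the Euclidean norm and the unit sphere $\Sp$. The set $\Omega\subset\R^n$ is always {\em closed, convex, and proper}, the last word meaning that $\Omega$ and its complement $\Omega^c$ are nonempty. We write $d(x;\Theta)$ for the distance from $x$ to a set $\Theta$, and $\Pi(x;\Theta)$ for the set of points of $\Theta$ nearest to $x$. The normal cone at $w\in\Omega$ and the subdifferential of $f\colon\R^n\to\R$ at $x$ are
\begin{align*}
N(w;\Omega)&:=\big\{u\;\big|\;\la u,y-w\ra\le0\ \text{ for all }y\in\Omega\big\},\\
\partial f(x)&:=\big\{v\;\big|\;\la v,y-x\ra\le f(y)-f(x)\ \text{ for all }y\in\R^n\big\},
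\end{align*}
and $N(w;\Omega):=\emptyset$ if $w\notin\Omega$. The proof of the theorem quotes only three textbook facts about convex sets; see \cite[Chapter~III]{HL}.
\begin{enumerate}
\item[\bf(F1)] If $w\in\Pi(x;\Omega)$, then $x-w\in N(w;\Omega)$.
\item[\bf(F2)] A point $w$ lies in $\bd(\Omega)$ if and only if $\Sp\cap N(w;\Omega)\ne\emptyset$.
\item[\bf(F3)] If $K\subset\R^n$ is nonempty and compact and $v\notin\co K$, then some $h\in\R^n$ satisfies $\la u,h\ra<\la v,h\ra$ for all $u\in K$.
\end{enumerate}

\section{Active Unit Normals}\label{sec:normals}

The signed distance function of $\Omega$ is the continuous function
\begin{equation*}
f(x):=\widehat d(x;\Omega):=d(x;\Omega)-d(x;\Omega^c),\quad x\in\R^n.
\end{equation*}
It is positive on $\Omega^c$, zero on $\bd(\Omega)$, and negative on $\inte(\Omega)$. As in \cite{CMNW}, consider the nonempty set
\begin{equation*}
Q_\Omega(x):=\begin{cases}\Pi(x;\Omega)&\text{if }x\in\Omega^c,\\
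\Pi(x;\overline{\Omega^c})&\text{if }x\in\Omega.\end{cases}
\end{equation*}
If $w\in Q_\Omega(x)$, then the segment $[x,w]$ meets both $\Omega$ and $\overline{\Omega^c}$. Hence it meets $\bd(\Omega)=\Omega\cap\overline{\Omega^c}$, and by minimality it can do so only at $w$. Therefore
\begin{equation}\label{Q}
Q_\Omega(x)=\big\{w\in\bd(\Omega)\;\big|\;\|x-w\|=|f(x)|\big\}.
\end{equation}

\begin{Definition}\label{defU} The set of {\sc active unit normals} at $x\in\R^n$ is
\begin{equation*}
U(x):=\big\{u\in\Sp\;\big|\;u\in N\big(x-f(x)u;\Omega\big)\big\}.
\end{equation*}
\end{Definition}

The first lemma is the only estimate that we need.

\begin{Lemma}\label{half} If $u\in\Sp\cap N(w;\Omega)$, then $f(y)\ge\la u,y-w\ra$ for all $y\in\R^n$.
\end{Lemma}
{\bf Proof.} The half-space $H:=\{z\;|\;\la u,z-w\ra\le0\}$ contains $\Omega$, and so $H^c\subset\Omega^c$. Thus $f(y)\ge d(y;H)-d(y;H^c)=\la u,y-w\ra$. \h\medskip

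The second lemma matches active normals with nearest boundary points.

\begin{Lemma}\label{foot} For every $x\in\R^n$ we have $Q_\Omega(x)=x-f(x)U(x)$. In particular, $U(x)\ne\emptyset$.
\end{Lemma}
{\bf Proof.} The inclusion ``$\supset$'' follows from (F2) and \eqref{Q}. For the converse, take $w\in Q_\Omega(x)$. We must find $u\in\Sp\cap N(w;\Omega)$ with $w=x-f(x)u$. If $x\notin\Omega$, then $u:=(x-w)/f(x)$ works by (F1). If $x\in\Omega$, use (F2) to pick any $u\in\Sp\cap N(w;\Omega)$. Lemma~\ref{half} with $y=x$ gives
\begin{equation*}
\la u,w-x\ra\ge-f(x)=\|w-x\|.
\end{equation*}
So the Cauchy--Schwarz inequality holds with equality, and $w-x=\|w-x\|u=-f(x)u$. \h

\section{Subgradients of Signed Distance Functions}\label{sec:dist}

We can now prove the theorem of \cite{LWL} and \cite{CMNW}, together with the convexity of the signed distance. The set $\Omega$ may be unbounded and may have empty interior.

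\begin{Theorem}\label{main} For any proper closed convex set $\Omega\subset\R^n$, the function $\widehat d(\cdot;\Omega)$ is convex, and at every $\ox\in\R^n$ it satisfies
\begin{equation}\label{SDF}
\partial\widehat d(\ox;\Omega)=\co U(\ox)=\begin{cases}
\dfrac{\ox-Q_\Omega(\ox)}{\widehat d(\ox;\Omega)}&\text{if }\ox\in\Omega^c,\\[2.5ex]
\dfrac{\ox-\co Q_\Omega(\ox)}{\widehat d(\ox;\Omega)}&\text{if }\ox\in\inte(\Omega),\\[2.5ex]
\co\big(\Sp\cap N(\ox;\Omega)\big)&\text{if }\ox\in\bd(\Omega).
\end{cases}
\end{equation}
\end{Theorem}
{\bf Proof.} On the boundary, $U(\ox)=\Sp\cap N(\ox;\Omega)$ by definition. Off the boundary, $U(\ox)=(\ox-Q_\Omega(\ox))/f(\ox)$ by Lemma~\ref{foot}. For $\ox\in\Omega^c$ the set $Q_\Omega(\ox)$ is already convex, being the intersection of $\Omega$ with a closed ball. This gives the second equality in \eqref{SDF}. We prove the first in two steps.

{\bf Step~1:} {\em $f$ is convex and $\co U(\ox)\subset\partial f(\ox)$.} For $x\in\R^n$ and $u\in U(x)$, Lemma~\ref{half} with $w=x-f(x)u$ reads
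\begin{equation}\label{ineq}
f(y)\ge f(x)+\la u,y-x\ra\ \text{ for all }y\in\R^n.
\end{equation}
Since $U(x)$ is never empty, $f$ is the pointwise maximum of these affine functions, and so it is convex. By \eqref{ineq}, the convex set $\partial f(\ox)$ contains $U(\ox)$ and hence $\co U(\ox)$.

{\bf Step~2:} {\em $\partial f(\ox)\subset\co U(\ox)$.} The relation $u\in U(x)$ means that
\begin{equation*}
\|u\|=1,\qquad x-f(x)u\in\Omega,\qquad f(x)+\la u,y-x\ra\le0\ \text{ for all }y\in\Omega.
\end{equation*}
These conditions are preserved under limits in $(x,u)$. Thus $U$ has a closed graph, and $U(\ox)$ is compact. Let $v\in\partial f(\ox)$ and $h\in\R^n$. For $k\in\mathbb N$ put $x_k:=\ox+h/k$ and choose $u_k\in U(x_k)$. The definition of $\partial f(\ox)$, together with \eqref{ineq} for $x=x_k$ and $y=\ox$, gives
\begin{equation*}
\la v,h\ra\le k\big(f(x_k)-f(\ox)\big)\le\la u_k,h\ra.
\end{equation*}
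A cluster point $u$ of $\{u_k\}\subset\Sp$ belongs to $U(\ox)$ and satisfies $\la v,h\ra\le\la u,h\ra$. As $h$ was arbitrary, (F3) shows that $v\in\co U(\ox)$. \h

\begin{Remark}\label{compare}{\rm The third route mentioned in Section~\ref{intro} starts from
\begin{equation}\label{dual}
f(x)=\sup_{u\in\Sp}\big\{\la u,x\ra-\sigma_\Omega(u)\big\},\quad\text{where }\ \sigma_\Omega(u):=\sup_{y\in\Omega}\la u,y\ra.
\end{equation}
It consists of proving \eqref{dual}, proving the supremum rule, and identifying the maximizers in each of the three cases. For unbounded sets it must also deal with infinite values of $\sigma_\Omega$, since the directions in which $\sigma_\Omega$ is finite need not form a compact set. For the epigraph of a parabola they form an open half-circle.

In the proof above, Lemma~\ref{foot} both produces the required normals and identifies them. The support function and directional derivatives never appear, and one displayed chain of inequalities in Step~2 takes the place of the supremum rule. Formula \eqref{dual} becomes a consequence: ``$\ge$'' is the half-space comparison, and every $u\in U(x)$ attains equality.}
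\end{Remark}

\section{Subgradients of Signed Minimal Time Functions}\label{sec:smt}

Let $F\subset\R^n$ be compact, convex, and symmetric with $0\in\inte(F)$. Its Minkowski gauge $\rho_F$ is a norm whose dual norm is the support function $\sigma_F$. The {\em signed minimal time function} introduced in \cite{CMNW} is the continuous function
\begin{equation*}
\Delta(x):=\Delta^F_\Omega(x):=\inf_{w\in\Omega}\rho_F(w-x)-\inf_{w\in\Omega^c}\rho_F(w-x).
\end{equation*}
For boundary points, \cite[Section~5]{CMNW} shows that $\partial\Delta(\ox)\subset\{u\in N(\ox;\Omega)\;|\;\sigma_F(u)\le1\}$, even in locally convex spaces. In the present setting our argument gives an exact description by normals. Put $S^*:=\{u\;|\;\sigma_F(u)=1\}$, and let $U_F(x)$ be the set of $u\in S^*$ for which some $w\in\Omega$ satisfies
\begin{equation}\label{UF}
u\in N(w;\Omega),\qquad\rho_F(x-w)=|\Delta(x)|,\qquad\la u,x-w\ra=\Delta(x).
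\end{equation}

\begin{Proposition} For every $\ox\in\R^n$ we have $\partial\Delta(\ox)=\co U_F(\ox)$. In particular,
\begin{equation*}
\partial\Delta(\ox)=\co\big(S^*\cap N(\ox;\Omega)\big)\ \text{ if }\ \ox\in\bd(\Omega).
\end{equation*}
\end{Proposition}
{\bf Proof.} Steps~1 and~2 above use only that the values of $U$ are nonempty sets of subgradients lying in a fixed compact set, and that its graph is closed. We check these properties for $U_F$, whose values lie in the compact set $S^*$.

For $u\in S^*$, the $\rho_F$-distance from $y$ to the hyperplane $\{z\;|\;\la u,z-w\ra=0\}$ is $|\la u,y-w\ra|$. The proof of Lemma~\ref{half} therefore gives $\Delta(y)\ge\la u,y-w\ra$ whenever $u\in S^*\cap N(w;\Omega)$. Hence $U_F(x)\subset\partial\Delta(x)$. The graph of $U_F$ is closed because the conditions \eqref{UF} are closed in $(x,u,w)$ and keep $w$ bounded when $x$ is bounded.

It remains to see that $U_F(x)\ne\emptyset$. The segment argument for \eqref{Q} provides $w\in\bd(\Omega)$ with $\rho_F(x-w)=|\Delta(x)|$. If $x\in\Omega$, choose $u\in S^*\cap N(w;\Omega)$ by (F2). Then
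\begin{equation*}
\Delta(x)\ge\la u,x-w\ra\ge-\rho_F(x-w)=\Delta(x).
\end{equation*}
If $x\notin\Omega$, the disjoint convex sets $\Omega$ and $x+\Delta(x)\inte(F)$ can be separated by a hyperplane. This yields $u\in S^*$ for which the first inequality below holds:
\begin{equation*}
\sigma_\Omega(u)\le\la u,x\ra-\Delta(x)\le\la u,w\ra\le\sigma_\Omega(u).
\end{equation*}
The second holds since $\rho_F(x-w)=\Delta(x)$, and the third since $w\in\Omega$. In both cases there is equality throughout, which proves \eqref{UF}. Finally, if $\ox\in\bd(\Omega)$, then \eqref{UF} forces $w=\ox$, and so $U_F(\ox)=S^*\cap N(\ox;\Omega)$. \h

\section{Concluding Remarks}\label{sec:concl}

The subdifferential formula for the signed distance follows from a comparison with half-spaces, the equality case of the Cauchy--Schwarz inequality, and one compactness argument. Finite dimension enters through the existence of nearest boundary points, through (F2) and (F3), and through the compactness of $\Sp$. It cannot be dropped, since \cite[Example~6.4]{CMNW} shows that the boundary formula fails in infinite-dimensional separable Hilbert spaces.

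\end{document}
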